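\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OWA}{\mathrm{OWA}_{\pmb{w}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Limits of objective reduction in combinatorial optimization problems with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial problem with $n$ variables, $K$ nonnegative linear objectives and the Ordered Weighted Averaging (OWA) criterion with nonincreasing weights is considered. Chassein, Goerigk, Kasperski and Zieli\'nski showed that averaging the objectives in groups of size $\ell$ loses a factor of at most $\ell\rho_\ell$, where $\rho_\ell$ depends on the weights. It is shown here that the same numbers $\rho_\ell$ describe how far an instance with $n$ variables can be reduced, independently of its feasible set. Let $M(n)$ and $S(n)$ be the maxima of $n\ell\rho_\ell^2$ and $n\ell\rho_\ell$ over all $\ell$ with $\rho_\ell\ge n^{-1/2}$. The following bounds hold up to factors polylogarithmic in $nK$, which may also multiply the argument $n$. For fixed $\epsilon>0$, the objectives can be aggregated in randomized polynomial time into $\min\{K,M(n)\}$ groups with ratio $1+\epsilon$. If $M(n)/n$ exceeds a constant, then this many groups may be needed to preserve the OWA values within a constant factor. For arbitrary encodings of the costs and a sufficiently large polylogarithmic ratio, $S(n)$ bits are necessary and, for costs of bounded length, sufficient. Lower bounds for the Hurwicz criterion are also given.
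\end{abstract}

\textbf{Keywords: } multiobjective optimization; ordered weighted averaging; robust optimization; scenario reduction; lower bounds

\section{Introduction}

When the costs of a combinatorial problem are uncertain, they are often described by a list of scenarios, each of which gives a linear objective. The \emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88} with nonincreasing weights turns these objectives into a single risk-averse one. Simulation can produce many more objectives than there are variables, and the size of mixed integer formulations grows with their number~\cite{CG15}. It is therefore natural to shorten the list before solving the problem.

Chassein, Goerigk, Kasperski and Zieli\'nski~\cite{CGKZ18}, extending~\cite{CG18}, split the $K$ objectives into groups of size $\ell$ and replace each group by its mean. They prove an approximation ratio of $\ell\rho_\ell$, where $\rho_\ell\in[1/\ell,1]$ is computed from the weights. For $\ell=K$ this is the ratio $w_1K$ of~\cite{KZ15}. The method was carried over to regrets in~\cite{BGKZ23}. Its guarantee does not depend on the number $n$ of variables. However, many objectives in few variables must resemble each other, and~\cite{CGKZ18} proposes a clustering heuristic, without a guarantee, to exploit such similarity. Later work on scenario reduction gives instance-dependent guarantees for min-max and distributionally robust problems~\cite{GK22,FGK24,ADLPS25}.

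In this paper we ask how many objectives are really needed, for given $n$ and given weights. The answer is expressed by the numbers $\rho_\ell$, through the functions
\begin{equation}\label{MS}
M(z)=z\cdot\max_{\ell\in[K]:\ z\rho_\ell^2\ge1}\ell\rho_\ell^2,
\qquad
S(z)=z\cdot\max_{\ell\in[K]:\ z\rho_\ell^2\ge1}\ell\rho_\ell ,\qquad z\ge 1.
\end{equation}
Let $L=\lceil\log_2(2nK)\rceil$. For nonnegative costs, nonincreasing weights, and reductions that do not look at the feasible set, we prove the following.
\begin{itemize}
\item The objectives can be aggregated in randomized polynomial time into $M(O(nL^{17}\epsilon^{-5}))$ groups, so that all OWA values are preserved within $1+\epsilon$ (Theorem~\ref{thmup}).
\item This cannot be improved much, even for a large ratio $\gamma$. Let $z=n/(64\gamma L)^2\ge1$. If $M(z)/z$ exceeds a constant times $\gamma^2$, then $\Omega(\min\{K,M(z)\}/(\gamma^6L))$ groups may be needed to preserve the OWA values within $\gamma$. The groups are arbitrary, and each may be replaced by any nonnegative combination of its members (Theorem~\ref{thmlow}).
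\item Any encoding of the costs from which $\gamma$-approximate solutions can be recovered needs $S(\Omega(n/(\gamma^4L)))$ bits, provided that the argument is at least~1. For integer costs of at most $nK$ bits each, $S(O(nL^8))$ bits suffice for a ratio of $O(L^4)$ (Theorems~\ref{thmbits} and~\ref{thmcomp}).
\end{itemize}
For example, let $w_1+\dots+w_k=(k/K)^{1/q}$ for a fixed $q>1$, and let $K$ be a sufficiently large polynomial in $n$. The guarantee of~\cite{CGKZ18} is then constant only if $\Omega(K)$ groups are kept. Up to logarithmic factors, the right number of groups is $n^{\max\{1,q/2\}}$, and the right number of bits for a polylogarithmic ratio is $n^{(q+1)/2}$.

The closest earlier results concern $q$-norms. There $n^{\max\{1,q/2\}}$ rescaled rows of a matrix suffice, up to logarithmic factors, to preserve the norm of all its images~\cite{BLM89,T90,CP15}, and lower bounds for arbitrary encodings are given in~\cite{LWW20}. The upper bounds extend to sums of loss functions of at most quadratic growth~\cite{JLLS24}, but OWA is not a sum over the objectives. The sketches of~\cite{SWYZZ19} apply to all symmetric norms, with a distortion that grows polynomially with the dimension. We are not aware of earlier matching bounds in terms of $n$ for general OWA weights.

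Our proofs use several known tools. Random sampling and halving, analyzed by covering numbers, go back to~\cite{BLM89,T90}. The deletion of outlying vectors follows~\cite{DV04}, and the greedy covering argument follows~\cite{Z02}. We also use the polynomial set systems of~\cite{NW94} and Maurey's sampling argument~\cite{P81}. The encoding in Section~\ref{seccomp} is related to the coverage sketches of~\cite{BEM17}.

Section~\ref{secform} defines the two kinds of reduction. Section~\ref{secmain} contains the upper and lower bounds for nonincreasing weights, and Section~\ref{sechur} treats the Hurwicz criterion.

\section{Problem formulation}\label{secform}

Let $n,K\ge2$, $[K]=\{1,\dots,K\}$ and $L=\lceil\log_2(2nK)\rceil$. We are given cost vectors $\pmb{c}_1,\dots,\pmb{c}_K\in\R^n_+$ and nonnegative weights with $w_1+\dots+w_K=1$. If $a_{(1)}\ge\dots\ge a_{(K)}$ are the sorted components of $\pmb{a}\in\R^K_+$, then $\OWA(\pmb{a})=\sum_k w_ka_{(k)}$. For a set $\X\subseteq\{0,1\}^n$ of feasible solutions, the problem is
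$$\textsc{OWA}~\mathcal{P}:\quad \min_{\pmb{x}\in\X}f(\pmb{x}),\qquad\text{where } f(\pmb{x})=\OWA(\pmb{c}_1^T\pmb{x},\dots,\pmb{c}_K^T\pmb{x}).$$

An \emph{aggregation} with $m$ groups consists of a partition $G_1,\dots,G_m$ of $[K]$ and vectors $\overline{\pmb{c}}_1,\dots,\overline{\pmb{c}}_m$, where $\overline{\pmb{c}}_i$ is a nonnegative linear combination of the vectors $\pmb{c}_k$, $k\in G_i$. Let $\overline f$ be obtained from $f$ by replacing every $\pmb{c}_k$, $k\in G_i$, with $\overline{\pmb{c}}_i$. The new problem has $m$ objectives, counted with multiplicities $|G_i|$. The aggregation has \emph{ratio} $\gamma$ if
\begin{equation}\label{ratio}
\overline f(\pmb{x})\le f(\pmb{x})\le\gamma\overline f(\pmb{x})\qquad\text{for all }\pmb{x}\in\{0,1\}^n.
\end{equation}
A minimizer of $\overline f$ is then $\gamma$-approximate for every $\X$. The algorithm of~\cite{CGKZ18} uses equal groups and their means, and Lemma~3 of that paper gives~\eqref{ratio} with $\gamma=\ell\rho_\ell$.

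The second notion puts no restriction on the form of the reduced problem. Fix $n$, $K$ and $\pmb{w}$. A \emph{compression} with ratio $\gamma$ assigns a bit string to each list of cost vectors, so that for every nonempty $\X$ a $\gamma$-approximate solution can be determined from the string and $\X$ alone. Running times are not limited.

Except in Section~\ref{sechur}, the weights satisfy $w_1\ge\dots\ge w_K$. Then $\OWA$ is monotone, positively homogeneous and subadditive, and it lies between the average and the maximum. Put $W(k)=w_1+\dots+w_k$ for $k=0,\dots,K$, interpolate linearly, and let $W(t)=1$ for $t>K$. The function $W$ is concave and nondecreasing. Hence $W(a+b)\le W(a)+W(b)$, and $W(ta)\le tW(a)$ for $t\ge1$. We often use the identity
\begin{equation}\label{layer}
\OWA(\pmb{a})=\int_0^\infty W\bigl(|\{k:a_k>u\}|\bigr)\,du .
\end{equation}
Finally, for real $\ell\ge1$ define
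$$\rho_\ell=\max_{0<y\le K/\ell}\frac{W(y)}{W(\ell y)} .$$
Between consecutive integers the numerator is linear and the denominator is concave, so the maximum is attained at a positive integer or at $y=K/\ell$. In particular, if $\ell$ divides $K$, then $\rho_\ell$ is exactly the number $\rho$ of~\cite{CGKZ18}.

\section{The problem with nonincreasing weights}\label{secmain}

\subsection{Auxiliary results}

The number $\rho_\ell$ is nonincreasing in $\ell$, and $\rho_1=1$. Since $W(t)/t$ is nonincreasing and lies in $[1/K,w_1]$ for $t\le K$, we have $1\le\ell\rho_\ell\le w_1K=K\rho_K$. Therefore
$$z\le M(z)\le S(z)\le zw_1K .$$
It is clear from~\eqref{MS} that $tM(z)\le M(tz)$ and $tS(z)\le S(tz)$ for $t\ge1$. For $\ell\in[K]$, rounding down a maximizer $y\ge1$ in the definition of $\rho_\ell$ gives a positive integer $k$ with
\begin{equation}\label{choosek}
k\ell\le K\qquad\text{and}\qquad W(k)\ge\tfrac12\rho_\ell W(k\ell).
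\end{equation}

\begin{lemma}\label{lemkey}
Let $z\ge1$, $0<b\le K$, $\theta>0$ and $r=W(\theta b)/W(b)$. Then
\begin{itemize}
\item[(a)] $r\le\max\{z^{-1/2},\ 2\theta S(z)/z\}$;
\item[(b)] if $\theta\le1$, then $r^2\le\max\{1/z,\ 2\theta M(z)/z\}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\theta>1$, then $r\le\theta$, which gives (a). Suppose that $\theta\le1$ and $r>z^{-1/2}$, and let $\ell=\min\{K,\lfloor1/\theta\rfloor\}$. Then $\rho_\ell\ge r$, so $\ell$ is admissible in~\eqref{MS}. We claim that $r/\theta\le2\ell\rho_\ell$. If $\ell<K$, this follows from $1/\theta\le2\ell$. If $\ell=K$, it follows from $r/\theta\le w_1K=K\rho_K$. The claim gives (a). Multiplying it by $r\le\rho_\ell$ gives (b).
\end{proof}

\begin{lemma}\label{lemthin}
Let $\pmb{a}\in\R^K_+$ and $\ell\ge1$. Let $\pmb{\xi}$ be a random vector with $0\le\xi_k\le a_k$ and $\E\xi_k\le a_k/\ell$ for all $k$. Then $\E\,\OWA(\pmb{\xi})\le\rho_\ell\OWA(\pmb{a})$.
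\end{lemma}
\begin{proof}
Given $\pmb{\xi}$, choose random $\zeta_k\in\{0,a_k\}$ with conditional expectation $\xi_k$. By convexity, $\E\,\OWA(\pmb{\xi})\le\E\,\OWA(\pmb{\zeta})$. Let $A(u)=|\{k:a_k>u\}|$. The expected number of components of $\pmb{\zeta}$ exceeding $u$ is at most $A(u)/\ell$. By~\eqref{layer} and the concavity of $W$,
$$\E\,\OWA(\pmb{\zeta})\le\int_0^\infty W(A(u)/\ell)\,du\le\rho_\ell\int_0^\infty W(A(u))\,du=\rho_\ell\OWA(\pmb{a}).$$
\end{proof}

\subsection{Aggregation algorithm}

Our algorithm represents each group by one of its members. To \emph{merge} two groups of equal size means to take their union and to keep one of the two representatives, chosen by an independent fair coin. The next lemma shows that if there are many groups of one size, then a constant fraction of them can be merged at little cost.

\begin{lemma}\label{lemhalf}
Let $0<\eta\le1/10$ and $z=400nL^6\eta^{-5}$. Suppose that the $K$ objectives contain $R\ge M(z)$ disjoint groups, each consisting of $\mu$ equal objectives. Then one can find in polynomial time disjoint pairs covering at least $R/3$ of these groups, with the following property. If all the pairs are merged, then with probability at least $1-\eta$ the new function $f'$ satisfies
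$$(1-6\eta)f(\pmb{x})\le f'(\pmb{x})\le(1+6\eta)f(\pmb{x})\qquad\text{for all }\pmb{x}\in\R^n_+ .$$
\end{lemma}
\begin{proof}
Note that $\eta^{-5}\le z\le R\le K$. Variables whose costs are all zero play no role, and we fix them at~0. Scale the others so that $f(\pmb{e}_j)=1$, where $\pmb{e}_j$ is the $j$th unit vector. All costs are then at most $K$. By homogeneity, it is enough to consider $T=\{\pmb{x}\ge\pmb{0}:f(\pmb{x})=1\}$. We have $T\subseteq[0,1]^n$, and all objective values on $T$ are at most $K$.

Let $\pmb{c}_1,\dots,\pmb{c}_R$ be the representatives of the groups. Define
$$V(t)=W(\mu t),\qquad H(u)=\sum_{t\in[R]}\min\{1,(uV(t))^{-2}\},\qquad \tau=\frac{8nL}{R}\le\frac12 .$$
The function $H$ is nonincreasing, and $H(\eta u)\le H(u)/\eta^2$. For $\pmb{x}\ge\pmb{0}$, the $t$th largest of the values $\pmb{c}_i^T\pmb{x}$, $i\in[R]$, is at most $f(\pmb{x})/V(t)$.

\emph{Step 1: the pairs.} For $I\subseteq[R]$ let $\pmb{G}=\frac{\eta^4}{n}\mathrm{Id}+\sum_{i\in I}\pmb{c}_i\pmb{c}_i^T$. Start with $I=[R]$. As long as some $i\in I$ has $\pmb{c}_i^T\pmb{G}^{-1}\pmb{c}_i>\tau$, delete it and update $\pmb{G}$. A deletion multiplies $\det\pmb{G}$ by $1-\pmb{c}_i^T\pmb{G}^{-1}\pmb{c}_i<e^{-\tau}$. Estimating the trace shows that the determinant is initially at most $(\eta^4/n+K^3)^n$, and it is never less than $(\eta^4/n)^n$. So there are at most $n\ln(1+nK^4)/\tau\le R/2$ deletions. Pair the remaining groups arbitrarily. This covers at least $R/2-1\ge R/3$ groups. From now on $I$ and $\pmb{G}$ have their final values.

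Call $u$ \emph{active} if $\eta\le u\le K$ and $\tau H(u)\ge1/2$. We claim that
\begin{equation}\label{active}
\text{if }\pmb{c}_i^T\pmb{x}>u\ge\eta\text{ for some }i\in I\text{ and }\pmb{x}\in T,\text{ then }u\text{ is active.}
\end{equation}
Indeed, let $v=\max_{i\in I}\pmb{c}_i^T\pmb{x}\le K$. The Cauchy--Schwarz inequality gives
$$v^2\le\tau\,\pmb{x}^T\pmb{G}\pmb{x}\le\tau(\eta^4+v^2H(v))\le v^2(\tfrac12+\tau H(u)).$$

\emph{Step 2: partitions of $T$.} Say that a subset of $T$ has \emph{width} $v$ if each function $\pmb{c}_i^T\pmb{x}$, $i\in I$, varies on it by at most $v$. We first show that, for $v\ge\eta^2$, a set of width $2v$ can be split into at most $(2R+1)^{4\tau(1+4H(v))}$ sets of width $v$.

Fix a point $\pmb{x}_0$ of the set. For any other point $\pmb{x}$ of it, put $\pmb{y}=\pmb{x}-\pmb{x}_0$. As $|\pmb{c}_i^T\pmb{y}|\le\pmb{c}_i^T(\pmb{x}+\pmb{x}_0)$, the $t$th largest of the values $|\pmb{c}_i^T\pmb{y}|$, $i\in I$, is at most $\min\{2v,2/V(t)\}$. Hence $\pmb{y}^T\pmb{G}\pmb{y}\le v^2(1+4H(v))$. As long as $|\pmb{c}_i^T\pmb{y}|>v/2$ for some $i\in I$, subtract $\mathrm{sign}(\pmb{c}_i^T\pmb{y})\frac{v}{2\tau}\pmb{G}^{-1}\pmb{c}_i$ from $\pmb{y}$. Each step lowers $\pmb{y}^T\pmb{G}\pmb{y}$ by at least $\frac{v^2}{2\tau}-\frac{v^2}{4\tau}=\frac{v^2}{4\tau}$. So there are at most $4\tau(1+4H(v))$ steps, each described by an index and a sign. The points with the same sequence of steps form a set of width $v$, as required.

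The set $T$ has width $K$. Let $u$ be active, so that $H(u)\ge1$. Applying the splitting at most $2L$ times, we partition $T$ into sets of width $\eta u$. Their number is at most
\begin{equation}\label{parts}
(2R+1)^{8L\tau(1+4H(\eta u))}\le\exp\bigl(40L^2\tau H(u)/\eta^2\bigr).
\end{equation}

\emph{Step 3: the level sets.} For $u\ge\eta$, put $e(u)=25L^2\tau H(u)/\eta^3$ if $u$ is active, and $e(u)=0$ otherwise. This function is nonincreasing. Consider the grid of points $\eta(1+\eta)^h$, $h=0,1,\dots$, of which at most $3L/\eta$ are active. For an active grid point $u$ and a part of its partition, let $J$ be the set of paired indices $i$ such that $\pmb{c}_i^T\pmb{x}>(1+\eta)u$ for some $\pmb{x}$ in the part. For every $\pmb{x}$ in the part,
\begin{equation}\label{sandwich}
\{i\text{ paired}:\pmb{c}_i^T\pmb{x}>(1+\eta)u\}\subseteq J\subseteq\{i\text{ paired}:\pmb{c}_i^T\pmb{x}>u\}.
\end{equation}
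At an inactive grid point, \eqref{sandwich} holds with $J=\emptyset$, by~\eqref{active}.

After merging, the indices in $J$ represent $\mu(|J|+\Delta)$ objectives, where $\Delta$ is a sum of at most $|J|$ independent random signs. By Hoeffding's inequality,
\begin{equation}\label{disc}
|\Delta|\le\sqrt{4\eta|J|e(u)}\le\eta|J|+e(u)
\end{equation}
fails with probability at most $2\exp(-50L^2\tau H(u)/\eta^2)$. By~\eqref{parts} and $\tau H(u)\ge1/2$, it fails for some $u$ and $J$ with probability at most $(6L/\eta)\exp(-5L^2/\eta^2)\le\eta$. Assume that it never fails.

Fix $\pmb{x}\in T$. Let $A(u)$ and $A'(u)$ be the numbers of objectives with value greater than $u$, before and after merging. For $u\ge\eta$, apply~\eqref{sandwich} and~\eqref{disc} at a grid point in $[u,(1+\eta)u]$. Since the unpaired objectives do not change, we get
\begin{align*}
A'((1+\eta)^2u)&\le(1+\eta)A(u)+\mu e(u),\\
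(1-\eta)A((1+\eta)^2u)&\le A'(u)+\mu e(u).
\end{align*}
Apply $W$ and integrate, bounding the integrand by~1 for $u<\eta$. With $\Xi=\int_\eta^KV(e(u))\,du$, identity~\eqref{layer} yields
$$\frac{1-\eta}{(1+\eta)^2}-\eta-\Xi\le f'(\pmb{x})\le(1+\eta)^2(1+2\eta+\Xi).$$
As $\eta\le1/10$, it remains to show that $\Xi\le\eta$.

\emph{Step 4: the error term.} Let $u$ be active. Choose $t\in[R]$ maximizing $t\min\{1,(uV(t))^{-2}\}$, and put $b=uV(t)$. Since $1+\frac12+\dots+\frac1R\le L$, we have $H(u)\le Lt\min\{1,b^{-2}\}$. Together with $\tau H(u)\ge1/2$, this gives $b^2\le2\tau LR=16nL^2$. It also gives $e(u)\le\theta t$, where
$$\theta=\frac{200nL^4}{\eta^3R}\min\{1,b^{-2}\}\le1 .$$
By Lemma~\ref{lemkey}(b), applied at the point $\mu t\le K$, and by $M(z)\le R$,
$$\bigl(uV(e(u))\bigr)^2\le b^2\left(\frac{V(\theta t)}{V(t)}\right)^2\le\max\left\{\frac{16nL^2}{z},\frac{400nL^4}{\eta^3z}\right\}=\frac{\eta^2}{L^2}.$$
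Hence $\Xi\le(\eta/L)\ln(K/\eta)\le\eta$.
\end{proof}

This gives the following \textsc{Merging Algorithm}. Let $\eta=\epsilon/(100L^2)$ and $z=400nL^6\eta^{-5}$, and start with $K$ singleton groups. For $\mu=1,2,4,\dots$ in turn, apply Lemma~\ref{lemhalf} to the groups of size $\mu$ until fewer than $M(z)$ of them are left. Finally, multiply all representatives by $(1+6\eta)^{-2L^2}$.

\begin{theorem}\label{thmup}
There is an absolute constant $C$ such that, for nonincreasing weights and $\epsilon\in(0,1)$, the \textsc{Merging Algorithm} computes in polynomial time an aggregation with at most $M(CnL^{17}\epsilon^{-5})$ groups. With probability at least $0.98$, it has ratio $1+\epsilon$.
\end{theorem}
\begin{proof}
There are at most $L$ group sizes, and each needs at most $1+\log_{3/2}K\le2L$ rounds. All rounds succeed with probability at least $1-2L^2\eta\ge0.98$. In that case~\eqref{ratio} holds with $\gamma=\bigl(\frac{1+6\eta}{1-6\eta}\bigr)^{2L^2}\le e^{26\eta L^2}\le1+\epsilon$. At most $LM(z)\le M(Lz)$ groups remain.
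\end{proof}

Group means cannot replace the representatives in Theorem~\ref{thmup}, however the groups are chosen. To see this, let the objectives be all $K=2^n$ vectors of $\{0,1\}^n$, and let OWA be the average of the $K/2$ largest values. Then $w_1K=2$, so Theorem~\ref{thmup} gives $O(n^{18}\epsilon^{-5})$ groups. Suppose that $m$ groups with their means have ratio $1+\epsilon$, where $\epsilon<1/2$. Choose an objective uniformly at random, and let $Z_j$ be the $j$th component of the mean of its group. We have $\E Z_j=1/2$ and $\overline f(\pmb{e}_j)\ge1-\epsilon$, so $\E\min\{Z_j,1-Z_j\}\le\epsilon$. Given the group, each component of the objective thus has conditional entropy at most $H_2(\epsilon)$, where $H_2$ is the binary entropy. Hence $n\le\log_2m+nH_2(\epsilon)$, that is, $m\ge K^{1-H_2(\epsilon)}$.

\subsection{A lower bound for aggregation}

We now construct instances on which the \textsc{Merging Algorithm} is nearly optimal. The assumption on $g$ in the next lemma says that the bound $\ell\rho_\ell$ of~\cite{CGKZ18} drops by a factor of at least $96\gamma$ when $\ell$ is divided by $g$.

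\begin{lemma}\label{lemlow}
Let $\gamma\ge1$ and $z=n/(64\gamma L)^2$. Let $g\le\ell\le K$ be positive integers with $z\rho_\ell^2\ge1$ and $\rho_{\ell/g}\le g\rho_\ell/(96\gamma)$. Then there are cost vectors in $\{0,1\}^n$ for which every aggregation with ratio $\gamma$ has at least $\min\{K,z\ell\rho_\ell^2\}/(16g^3L)$ groups.
\end{lemma}
\begin{proof}
Write $\rho=\rho_\ell$, choose $k$ as in~\eqref{choosek}, and put $\omega=W(k\ell)$. Since $\rho_{\ell/g}\ge\rho$, we have $g\ge96\gamma$. Let $s$ be a prime with $32\gamma L/\rho\le s\le64\gamma L/\rho$.

A \emph{block} consists of $s^2$ variables, identified with the plane $\mathbb{F}_s^2$. In each block choose $\ell$ distinct \emph{curves}, that is, graphs of polynomials of degree at most $L$. A curve has $s$ points. It meets any other curve in at most $L$ points, and each vertical line of its block in exactly one point. Let
$$j_0=\min\{\lfloor z\rho^2\rfloor,\lfloor K/\ell\rfloor\},\qquad\text{so that}\qquad j_0\ell\ge\tfrac12\min\{K,z\ell\rho^2\}.$$
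We use $j$ disjoint blocks, and take the incidence vector of each curve $\mu$ times as an objective. The parameters are as follows.
\begin{itemize}
\item Case 1: if $j_0<2g^2k$, then $j=\min\{j_0,k\}$ and $\mu=\lfloor k/j\rfloor$.
\item Case 2: if $j_0\ge2g^2k$, then $j=j_0$ and $\mu=1$.
\end{itemize}
In both cases $js^2\le n$ and $j\ell\mu\le K$. All remaining costs are zero.

Consider an aggregation with $m$ groups and ratio $\gamma$. Multiply its vectors by $\gamma$, so that $f\le\overline f\le\gamma f$ on $\{0,1\}^n$. Let $a_i(P)\ge0$ be the total coefficient of the copies of the curve $P$ in $\overline{\pmb{c}}_i$. For a set $Q$ of curves, put $a_i(Q)=\sum_{P\in Q}a_i(P)$, and let $\pmb{x}_Q$ be the incidence vector of the union of $Q$. For $\pmb{a}\in\R^m_+$, let $\|\pmb{a}\|$ be the OWA value of the vector in which each $a_i$ is repeated $|G_i|$ times.

Call $Q$ a \emph{transversal} if it has at most one curve in each block and $k/4\le\mu|Q|\le k$. For a transversal $Q$, let $\pmb{y}_Q$ select one vertical line in each block used by $Q$. Then
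$$f(\pmb{y}_Q)=W(\mu|Q|\ell)\le\omega,\qquad f(\pmb{x}_Q)\ge sW(k/4)\ge s\rho\omega/8 .$$
The intersection properties of the curves give $\overline{\pmb{c}}_i^T\pmb{x}_Q\le sa_i(Q)+L\overline{\pmb{c}}_i^T\pmb{y}_Q$. Hence
$$s\rho\omega/8\le\overline f(\pmb{x}_Q)\le s\|\pmb{a}(Q)\|+L\gamma\omega .$$
Since $L\gamma\le s\rho/32$, we conclude that
\begin{equation}\label{signal}
\|\pmb{a}(Q)\|\ge\tfrac{9}{96}\rho\omega\qquad\text{for every transversal }Q.
\end{equation}

\emph{Case 1.} Suppose that $m\le j\ell/(4gL)$. Let $\sigma_i$ be the sum of $a_i(P)$ over all curves. It is the value of $\overline{\pmb{c}}_i$ on a solution with one vertical line in every block. As $\mu j\le k$, we get $\|\pmb{\sigma}\|\le\gamma\omega$.

Call $P$ \emph{heavy} if $a_i(P)>\sigma_i/(gL)$ for some $i$. There are at most $mgL\le j\ell/4$ heavy curves. So at least $j/2$ blocks contain at least $\ell/2$ curves that are not heavy. In each such block choose one of these curves, uniformly and independently. Since $k/2\le\mu j\le k$, the resulting set $Q$ is a transversal. Moreover, $\E a_i(Q)\le2\sigma_i/\ell$.

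If $\sigma_i>0$, then $Z_i=gLa_i(Q)/\sigma_i$ is a sum of independent variables with values in $[0,1]$, and $\E Z_i\le2L$. Thus $\E e^{Z_i}\le e^{4L}$, and
$$\E\max_i\,(Z_i-6L)_+\le\sum_i\E e^{Z_i-6L}\le Ke^{-2L}\le1/K\le\rho .$$
Let $\xi_i=\min\{a_i(Q),6\sigma_i/g\}$. The last estimate gives $\E\|\pmb{a}(Q)-\pmb{\xi}\|\le\rho\|\pmb{\sigma}\|/(gL)\le\rho\omega/96$. Lemma~\ref{lemthin}, with the upper bounds $6\sigma_i/g$ and the parameter $\ell/g$, gives
$$\E\|\pmb{\xi}\|\le\rho_{\ell/g}\,\frac6g\,\|\pmb{\sigma}\|\le\tfrac{6}{96}\rho\omega .$$
So $\E\|\pmb{a}(Q)\|\le\frac{7}{96}\rho\omega$, which contradicts~\eqref{signal}. Therefore $m>j\ell/(4gL)\ge j_0\ell/(8g^3L)$.

\emph{Case 2.} Now each curve belongs to exactly one group. Suppose that $m\le j\ell/(2g)$. Divide the curves of each group into \emph{bundles} of exactly $g$ curves, leaving fewer than $g$ over. There are at least $j\ell/(2g)$ bundles. Each of them shares a block with at most $g\ell$ bundles, itself included. We can thus greedily choose $k\le j/(2g^2)$ bundles, no two of which share a block.

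Sort each chosen bundle by nondecreasing coefficients, and let $Q_r$, $r\in[g]$, consist of the $r$th curves of these bundles. Each $Q_r$ is a transversal. Their union $Q$ satisfies $\overline{\pmb{c}}_i^T\pmb{x}_Q\ge sa_i(Q)\ge sga_i(Q_1)$ for all $i$. By~\eqref{signal},
$$\overline f(\pmb{x}_Q)\ge\tfrac{9}{96}sg\rho\omega .$$
On the other hand, $gk$ of the original objectives belong to $Q$ and have value $s$ on $\pmb{x}_Q$. Any other objective $\pmb{c}$ satisfies $\pmb{c}^T\pmb{x}_Q\le L\sum_r\pmb{c}^T\pmb{y}_{Q_r}$. Since $W(gk)\le\rho_{\ell/g}\,\omega$,
$$\gamma f(\pmb{x}_Q)\le\gamma sW(gk)+\gamma gL\omega\le\left(\tfrac1{96}+\tfrac3{96}\right)sg\rho\omega .$$
This contradicts $\overline f\le\gamma f$. Therefore $m>j_0\ell/(2g)$.

In both cases $m\ge j_0\ell/(8g^3L)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thmlow}
Let the weights be nonincreasing, and let $\gamma\ge1$, $g=\lceil2(96\gamma)^2\rceil$ and $z=n/(64\gamma L)^2$. Suppose that $z\ge1$ and $M(z)\ge gz$. Then there are cost vectors in $\{0,1\}^n$ for which every aggregation with ratio $\gamma$ has at least $\min\{K,M(z)\}/(16g^3L)$ groups.
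\end{theorem}
\begin{proof}
Let $\ell$ attain the maximum in the definition of $M(z)$. Then $\ell\ge\ell\rho_\ell^2\ge g$. The integer $\ell'=\lfloor\ell/g\rfloor\ge\ell/(2g)$ is also admissible in~\eqref{MS}, so $\ell'\rho_{\ell'}^2\le\ell\rho_\ell^2$. Hence $\rho_{\ell/g}\le\rho_{\ell'}\le\sqrt{2g}\,\rho_\ell\le g\rho_\ell/(96\gamma)$, and Lemma~\ref{lemlow} applies.
\end{proof}

Some assumption such as $M(z)\ge gz$ is necessary, because for uniform weights $M(z)=z$ and one group is enough. Table~\ref{tab} evaluates $M$ and $S$ for several weight vectors. Its last row follows from $\ell^{-1/q}\le\rho_\ell\le2\ell^{-1/q}$ for $\ell\in[K]$.

\begin{table}[ht]
\caption{The functions $M$ and $S$. In the last row $q>1$ is fixed and $K\ge z^{q/2}$.}\label{tab}
\centering
\begin{tabular}{l|ccc}
weights & $\rho_\ell$ & $M(z)$ & $S(z)$\\\hline
average & $1/\ell$ & $z$ & $z$\\
maximum & $1$ & $zK$ & $zK$\\
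$p$-centra, $p$ divides $K$ & $\min\{1,K/(p\ell)\}$ & $zK/p$ & $zK/p$\\
$W(k)=(k/K)^{1/q}$ & $\Theta(\ell^{-1/q})$ & $\Theta(z^{\max\{1,q/2\}})$ & $\Theta(z^{(q+1)/2})$
\end{tabular}
\end{table}

Fix a ratio $\gamma>1$, and let $n/L^2$ be large. For the $p$-centra criterion (the average of the $p$ largest values), with an integer $K/p\ge96\gamma$, Lemma~\ref{lemlow} applies with $\ell=K/p$ and $g=\lceil96\gamma\rceil$. The optimal number of groups is thus $\min\{K,nK/p\}$, up to powers of $L$. For the last row, with $K\ge n^{\max\{1,q/2\}}$, it is $n^{\max\{1,q/2\}}$, up to powers of $L$. Here the lower bound comes from Theorem~\ref{thmlow} if $q>2$, and from Lemma~\ref{lemlow} with a large constant $g=\ell$ if $q\le2$.

\subsection{Arbitrary compression}\label{seccomp}

A preprocessing method could also change the weights, introduce new objectives, or output something that is not an OWA problem. The next bound covers all such methods.

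\begin{theorem}\label{thmbits}
Let the weights be nonincreasing, let $\gamma$ be a positive integer, and suppose that $z=n/(800\gamma^4L)\ge1$. Then every compression with ratio $\gamma$ uses at least $S(z)$ bits for some costs in $\{0,1,\dots,n\}$.
\end{theorem}
\begin{proof}
Let $\ell$ attain the maximum in the definition of $S(z)$, write $\rho=\rho_\ell$, and choose $k$ as in~\eqref{choosek}. Put
$$h=\lceil2Lz\rho\rceil,\qquad r=8\gamma^2h,\qquad s=\lceil32\gamma^2/\rho\rceil .$$
Then $h\rho\ge2L$ and $rs\le792\gamma^4Lz<n$. We use $rs$ variables indexed by $[r]\times[s]$, and one special variable with unit vector $\pmb{e}_0$. For a word $v\in[s]^r$, let $\pmb{x}_v$ be the incidence vector of $\{(j,v_j):j\in[r]\}$.

An instance is given by a list of $\ell$ words. For each listed word $v$, the vector $\pmb{x}_v$ is used $k$ times as an objective. In addition, the special variable costs $4\gamma h$ in the first $k$ objectives, so $f(\pmb{e}_0)=4\gamma hW(k)$. All other costs are zero.

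For any word $v$, let $b_i$ be the number of positions in which it agrees with the $i$th listed word. Call $v$ \emph{close} to the instance if $\sum_i(b_i-h\rho)_+>h$. Consider $\X=\{\pmb{x}_v,\pmb{e}_0\}$. If $v$ is not close, then
$$f(\pmb{x}_v)\le h\rho W(k\ell)+hW(k)\le3hW(k),$$
and only $\pmb{x}_v$ is $\gamma$-approximate. If $v$ is listed, then $f(\pmb{x}_v)\ge8\gamma^2hW(k)$, and only $\pmb{e}_0$ is $\gamma$-approximate. Hence, if two instances receive the same string, every word listed in one is close to the other.

Fix $v$ and choose the instance uniformly at random. The numbers $b_i$ are independent binomial variables with mean $r/s\le h\rho/4$. Thus
$$\E e^{(b_i-h\rho)_+}\le1+e^{2r/s-h\rho}\le1+e^{-L}\le1+1/\ell ,$$
and $v$ is close with probability at most $e^{1-h}$. By Markov's inequality, at least half of the instances are \emph{good}, in the sense that at most a fraction $e^{2-h}$ of all words is close to them. The string of a good instance is shared by at most a fraction $e^{(2-h)\ell}$ of all instances. So at least $\frac12e^{(h-2)\ell}$ different strings occur, and one of them has length at least $(h-2)\ell-2$. Since $L\ge3$ and $z\rho\ge1$, this is at least $z\ell\rho=S(z)$.
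\end{proof}

To match this bound we split the cost matrix into regular pieces and sample each piece at its own rate. The next lemma treats a single piece.

\begin{lemma}\label{lempiece}
Let $B_1,\dots,B_R\subseteq[n]$, $R\le K$, be sets of size at most $s$, such that each element of their union lies in at least $d=Rs/(4n)$ of them. For $X\subseteq[n]$ put
$$\varphi(X)=\OWA(|B_1\cap X|,\dots,|B_R\cap X|,0,\dots,0).$$
Then $O(L^3S(512nL^2))$ bits suffice to describe a function $\tilde\varphi$ with $\varphi/16\le\tilde\varphi\le9\varphi$.
\end{lemma}
\begin{proof}
Let $z=512nL^2$ and $D=3072L^4S(z)/z$. A family of sets of total size $O(nD)$ can be written within the stated number of bits. If $d\le D$, the total size is at most $Rs\le4nD$, and we store all the sets.

Otherwise, let $\pi\le1$ be the smallest power of two with $\pi\ge D/d$, and keep each set independently with probability $\pi$. With probability at least $1/2$, the kept sets have total size at most $16nD$. For $Y\subseteq[n]$ and a positive integer $h$, let $J=J(Y,h)=\{i:|B_i\cap Y|\ge h\}$, and let $\tilde J$ be the set of kept indices in $J$. By the Chernoff bound, each of the inequalities
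\begin{equation}\label{sample}
\tfrac12\pi|J|-3L|Y|\le|\tilde J|\le2\pi|J|+3L|Y|
\end{equation}
fails with probability at most $e^{-3L|Y|}$. Only $Y\ne\emptyset$ and $h\le n$ matter, and $\sum_{y\ge1}2n^{y+1}e^{-3Ly}<1/2$. We can thus fix a sample of total size at most $16nD$ for which~\eqref{sample} always holds. We store $\pi$ and the nonempty kept sets.

Given $X$, let $b_i=|B_i\cap X|$. Let $A(u)$ be the number of indices with $b_i>u$, and $\tilde A(u)$ the number of kept ones. Define $\tilde\varphi(X)=\int_0^\infty W(\tilde A(u)/\pi)\,du$. To estimate it, we may assume that $X$ is a nonempty subset of $\bigcup_iB_i$ and that $b_1\ge\dots\ge b_R$.

For $0<u<b_1$ there are $Y$ and $h$ such that
$$|Y|\le\frac{16L|X|}{\max\{1,u\}}\qquad\text{and}\qquad\{i:b_i>4u\}\subseteq J(Y,h)\subseteq\{i:b_i>u\}.$$
Indeed, if $u\le8L$, take $Y=X$ and $h=\lfloor u\rfloor+1$. Otherwise take $h=16L$, and put each element of $X$ into $Y$ independently with probability $8L/u$. There are at most $K+1$ requirements, and by the Chernoff bound each fails with probability at most $e^{-L}$. So a suitable $Y$ exists.

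With $e(u)=96L^2|X|/(\pi\max\{1,u\})$, inequalities~\eqref{sample} now give
$$\tilde A(4u)/\pi\le2A(u)+e(u),\qquad A(4u)\le2\tilde A(u)/\pi+e(u).$$
Let $\Xi=\int_0^{b_1}W(e(u))\,du$. Applying $W$ and integrating, we get $\tilde\varphi(X)\le8\varphi(X)+4\Xi$ and $\varphi(X)\le8\tilde\varphi(X)+4\Xi$. It remains to show that $\Xi\le\varphi(X)/8$.

We have $\sum_ib_i\ge d|X|$, and the terms smaller than $d|X|/(2R)$ add up to at most $d|X|/2$. Since $1+\frac12+\dots+\frac1R\le L$, there is an index $t$ with
$$b_t\ge\frac{d|X|}{2R}=\frac{s|X|}{8n}\qquad\text{and}\qquad tb_t\ge\frac{d|X|}{2L}.$$
As $b_t$ is a positive integer, $b_1^2\le s|X|\le8nb_t^2$. For $1\le u\le b_1$ we have $e(u)\le\theta t$, where $\theta=192L^3b_t/(Du)$. By Lemma~\ref{lemkey}(a),
$$uW(e(u))\le b_tW(t)\max\left\{\sqrt{\frac{8n}{z}},\ \frac{384L^3S(z)}{zD}\right\}=\frac{b_tW(t)}{8L}\le\frac{\varphi(X)}{8L}.$$
Since $e$ is constant on $(0,1]$, it follows that $\Xi\le(1+\ln n)\varphi(X)/(8L)\le\varphi(X)/8$.
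\end{proof}

\begin{theorem}\label{thmcomp}
There is an absolute constant $C$ such that, for nonincreasing weights and integer costs in $[0,2^{nK}]$, some compression with ratio $CL^4$ uses at most $S(CnL^8)$ bits.
\end{theorem}
\begin{proof}
Mark the variables whose costs are all zero, and ignore them. For each other variable $j$, store the power of two $\beta_j$ with $\beta_j\le f(\pmb{e}_j)<2\beta_j$. This takes $O(nL)$ bits. The scaled costs $c_{jk}/\beta_j$ are less than $2K$. Delete those below $1/(4n)$, and round the others down to powers of two. The result is a sum of $O(L)$ matrices, each of which is a power of two times a 0-1 matrix.

View such a 0-1 matrix as a family of $K$ subsets of $[n]$. For each power of two $s$, consider the $R$ sets with size in $(s/2,s]$. Their restrictions to the elements lying in at least $Rs/(4n)$ of them form a \emph{piece}, to which Lemma~\ref{lempiece} applies. At most $Rs/4$ entries of these sets are left over, which is less than half of their entries. Repeat the procedure with the entries left over. After $O(L)$ repetitions none remain. In total we obtain $O(L^3)$ pieces. For each piece $B$ we store its multiplier $v_B$ and its function $\tilde\varphi_B$. The number of bits is $O(L^6S(512nL^2))\le S(CnL^8)$.

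Let $\pmb{x}\in\{0,1\}^n$ be nonzero, and let $\beta^*=\max\{\beta_j:x_j=1\}\le f(\pmb{x})$. For the $O(L)$ powers of two $\beta\in[\beta^*/(8n),\beta^*]$, put $X_\beta=\{j:x_j=1,\ \beta_j=\beta\}$. Dropping the variables outside these sets lowers $f(\pmb{x})$ by at most $\beta^*/4$. So does the deletion of the small costs, and the rounding loses a factor of at most~2. The remaining vector of objective values therefore has an OWA value in $[f(\pmb{x})/4,f(\pmb{x})]$. It is a sum of $O(L^4)$ nonnegative vectors with OWA values $v_B\beta\varphi_B(X_\beta)$. By monotonicity and subadditivity,
$$\frac{f(\pmb{x})}{O(L^4)}\le\max_{B,\beta}\,v_B\beta\tilde\varphi_B(X_\beta)\le9f(\pmb{x}).$$
The middle expression, taken as 0 for $\pmb{x}=\pmb{0}$, is determined by the stored bits. Its minimizer over $\X$ is $O(L^4)$-approximate.
\end{proof}

\section{The Hurwicz criterion}\label{sechur}

The Hurwicz criterion has weights $w_1=\lambda$ and $w_K=1-\lambda$, and all other weights are zero. It is observed in~\cite{CGKZ18} that the problem splits into $K$ min-max problems, to which aggregation can be applied. We show that little can be gained by reducing the instance as a whole, even when $n$ is only polylogarithmic in $K$.

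\begin{theorem}
Fix $\lambda\in(0,1]$ and $\gamma\ge1$. There is a constant $C=C(\lambda,\gamma)$ such that, for the Hurwicz criterion with $n\ge CL^2$ and $K\ge C$, in the worst case an aggregation with ratio $\gamma$ needs $K/(CL)$ groups and a compression with ratio $\gamma$ needs $nK/(CL)$ bits.
\end{theorem}
\begin{proof}
The Hurwicz value lies between $\lambda$ times the maximum and the maximum. So a compression with ratio $\gamma$ is a compression with ratio $\lceil\gamma/\lambda\rceil$ for the maximum. An aggregation with ratio $\gamma$, multiplied by $\lambda$, has ratio $\gamma/\lambda^2$ for the maximum. For the maximum we have $M(z)=S(z)=zK$, and Theorems~\ref{thmlow} and~\ref{thmbits} apply.
\end{proof}

\section{Conclusions}

For nonincreasing weights and reductions that are independent of the feasible set, the parameter $\rho_\ell$ of~\cite{CGKZ18} describes the limits of objective reduction in $n$ variables. The number of groups in an aggregation is governed by $n\ell\rho_\ell^2$, and the size of an arbitrary encoding by $n\ell\rho_\ell$, where $\ell$ ranges over the group sizes with $\rho_\ell\ge n^{-1/2}$.

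Some questions remain. The upper and lower bounds evaluate $M$ and $S$ at arguments that differ by polylogarithmic factors. For the weights in Table~\ref{tab} the bounds themselves differ by such factors, but for irregular weights the gap can be larger. Theorem~\ref{thmlow} does not cover the weights for which $M(z)/z$ is below a constant, and Theorem~\ref{thmcomp} needs a polylogarithmic ratio. Finally, the constants and the powers of $L$ have not been optimized, and we make no claim about the practical performance of the \textsc{Merging Algorithm}.

\end{document}
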